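# Norm-Bounded Softmax Attention in O(d) Time and State per Token via Deterministic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The FAVOR mechanism of Choromanski et al. approximates softmax attention uniformly over queries and keys of norm at most $R$, at a cost per token that is independent of sequence length. For fixed accuracy and fixed $\beta=R^2/\sqrt d$, it uses $O(d\log d)$ random features and $O(d^2\log d)$ time and state per token. We show that in the same regime all three quantities can be reduced to $O(d)$, without randomness. Costs are counted in real arithmetic, given read-only tables that are built in polynomial time and do not depend on the data. The main tool is an explicit nonlinear map, computable in linear time, that spreads every unit vector evenly over $O(d)$ coordinates and approximately preserves all inner products. It gives Gaussian kernel features with uniform error $\delta$ on a ball of squared radius $O(\log(1/\delta))$. Their number and evaluation time are both $d\,\delta^{-2-o(1)}$. For radius at least one and large $d$, this is optimal up to the factor $\delta^{-o(1)}$.

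## 1 Introduction and related work

Exact attention over $L$ tokens of dimension $d$ costs $O(L^2d)$ operations. Choromanski et al. [1] write the attention matrix as a rescaled Gaussian kernel matrix and factor it with random features [2]. Their Theorem 1 is a uniform guarantee: with constant probability, one draw of $M=O(d\log d)$ features is accurate for all queries and keys in a ball. Causal attention then reduces to prefix-sums of $M\times(d+1)$ matrices, and takes time $O(Ld^2\log d)$.

The dependence on $L$ is optimal. We ask how far the dependence on $d$ can be reduced while keeping a guarantee for all inputs and all lengths. Reading a token costs $\Omega(d)$. We match this bound for fixed accuracy and fixed $\beta$.

**Random features.** The existence of $O(d)$ uniformly accurate features on a fixed ball follows from standard empirical process bounds. The difficulty is to construct them and to evaluate them quickly. Dense projections, including those of FAVOR+ [3], cost $\Theta(Md)$ per token. Hadamard-based maps [4, 5, 6] are faster. The recent analysis of Mahabadi, Silwal and Wagner [7] gives nearly subgaussian concentration for each fixed pair in time $O((d+M)\log d)$. All these maps are randomized and take superlinear time.

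**Deterministic features.** Quadrature [8] and polynomial expansions [9] use on the order of $d^p$ features or more, where $p$ grows with the accuracy. Derandomizing Fourier features is closely related to constructing Euclidean subspaces of $\ell_1$. The explicit constructions of [10, 11] lose a factor that grows with $d$, in dimension or in distortion. To our knowledge, removing that loss is open. We avoid the problem by using a nonlinear embedding.

**Compressing the keys.** Randomized streaming algorithms [12, 13] compress the key–value cache, with a probabilistic guarantee and a different normalization of the error. The coresets of [14] are valid for all queries and keep on the order of $\sqrt d$ tokens, that is, $d^{3/2}$ numbers.

We call our mechanism *Fast Attention via Deterministic Expanders* (FADE). In the model of Sec. 2.1, we prove the following.

- **Flattening.** For fixed accuracy, an explicit map spreads every unit vector over $O(d)$ coordinates of size $O(d^{-1/2})$, in $O(d)$ time, and approximately preserves all inner products (Proposition 1).
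- **Features.** For squared radius $\beta=O(\log(1/\delta))$, the Gaussian kernel has explicit features with uniform error $\delta$ whose number and evaluation time are $d\,\delta^{-2-o(1)}$. The $o(1)$ does not depend on $d$ (Theorem 1).
- **Attention.** Every row of causal attention can be approximated to $\ell_1$ error $\varepsilon$ with $d\,(e^\beta/\varepsilon)^{O(1)}$ time and state per token. A variant with a root-mean-square guarantee keeps the parallel prefix-sums of FAVOR (Theorem 2).
- **A lower bound.** For $\beta\ge1$, small $\delta$ and large $d$, every feature map needs $d\,\delta^{-2+o(1)}$ features (Theorem 3).

Several of our tools are borrowed. Spreading mass with a graph and then applying small Hadamard transforms is due to Indyk [10]. We use the peeling argument of Östlin and Pagh [18] and a Karchmer–Wigderson game [19]. Multiplying along expanders in a binary tree follows [20], and tensor sketches use a similar tree [21]. Error reduction by Richardson iteration comes from weighted pseudorandom generators [22, 23]. Our truncated telescoping product follows Smolyak [24] and Braverman, Cohen and Garg [25]. Ta-Shma's codes [26] attain the analogous exponent $2+o(1)$ for the identity matrix. State compression uses Frequent Directions [27], adapted to matrix products in [28]. The lower bound rests on Alon's theorem [29], as does a related bound in [7].

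The main new ingredient is the flattening map, which removes every superlinear factor in $d$. Complete proofs are in the Appendix.

## 2 Attention via the FADE mechanism

### 2.1 Preliminaries: attention and the model of computation

Let the rows of $\mathbf Q,\mathbf K\in\mathbb R^{L\times d}$ have norm at most $R$. Put $x_i=d^{-1/4}\mathbf Q_i$ and $y_j=d^{-1/4}\mathbf K_j$. These vectors have squared norm at most $\beta=R^2/\sqrt d$. As in [1],

$$
\mathbf A_{ij}=e^{\langle x_i,y_j\rangle}=g(x_i)\,\kappa(x_i,y_j)\,g(y_j),\qquad g(x)=e^{\|x\|^2/2},\qquad \kappa(x,y)=e^{-\|x-y\|^2/2}.
$$

The output at position $i$ is $o_i=\sum_jp_{ij}\mathbf V_j$, where $p_{ij}=\mathbf A_{ij}/\sum_{j'}\mathbf A_{ij'}$. The sums run over positions up to $i$ in the unidirectional (causal) case, and over all positions in the bidirectional case. We read the guarantee of [1, Theorem 1] as a bound on the largest entrywise error.

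Real arithmetic, comparisons, square roots, exponentials and memory accesses have unit cost. Algorithm 1 also diagonalizes a symmetric $s\times s$ matrix, where $s$ does not depend on $d$ or $L$. We charge $s^{O(1)}$ operations for this, as is customary for Frequent Directions.

A map is *explicit* if it is deterministic and its read-only tables can be built deterministically in time polynomial in the stated bound on its cost. The tables do not depend on the data or on $L$, and are not counted as state.

We write $\mathbb B^d$ for the Euclidean unit ball and $\log$ for $\log_2$. Constants are absolute unless indicated otherwise.

### 2.2 Towards FADE: flattening in linear time

Call $v\in\mathbb R^n$ *$T$-flat* if $\|v\|_2\le1$ and $\|v\|_\infty\le T/\sqrt n$.

**Proposition 1 (Flattening).**

*(a) Let $0<\varepsilon\le1/2$. For some $\Lambda=\exp(O(\log^4(1/\varepsilon)))$ and $n\le d\Lambda$, there is an explicit map $u:\mathbb B^d\to\mathbb R^n$ with $\Lambda$-flat values such that*
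$$|\langle u(x),u(y)\rangle-\langle x,y\rangle|\le\varepsilon\qquad\text{for all }x,y\in\mathbb B^d.$$

*(b) Let $\lambda\ge2$. For some $\Lambda=\exp(O(\log^7\lambda))$, $d\le n\le d\Lambda$ and $1\le\gamma\le\Lambda$, there are explicit maps $a,b:\mathbb B^d\to[-1,1]^n$ such that*
$$\Big|\frac\gamma n\langle a(x),b(y)\rangle-\langle x,y\rangle\Big|\le e^{-\lambda}\qquad\text{for all }x,y\in\mathbb B^d.$$

*In both parts, one evaluation takes at most $d\Lambda$ operations.*

Part (a) keeps vectors in the unit ball, so it can be applied repeatedly. Part (b) has an overhead that is subpolynomial in the inverse error.

To flatten a vector, we divide its coordinates into about $\frac12\log d$ scales by magnitude. Storing the scales separately would cost a factor $\log d$. Instead, lossless expanders hash the sparse scales into arrays of geometrically decreasing length. We then superimpose these arrays as the increments of one martingale. Distinct scales become exactly orthogonal, and Azuma's inequality controls their sum independently of $d$. Finally, Hadamard transforms of size bounded independently of $d$ improve the flatness.

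### 2.3 Towards FADE: powers of the inner product

Flat vectors can be multiplied without forming their tensor product. It suffices to keep the entries indexed by the edges of an expander. Combining this with error reduction gives the following.

**Proposition 2 (Powers).** *Let $\ell\ge2$, $e^{-\ell}\le\delta\le1/2$, and let $0\le k\le3\ell$ be an integer. There are explicit maps $\phi_k,\psi_k$ on $\mathbb B^d$ such that*
$$|\langle\phi_k(x),\psi_k(y)\rangle-\langle x,y\rangle^k|\le\delta\qquad\text{for all }x,y\in\mathbb B^d.$$
*Their dimension and evaluation time are at most $d\,\delta^{-2}\exp(O(\ell^{5/6}))$. Their values have norm at most $\exp(O(\ell^{5/6}))$.*

The Taylor series of $\kappa$ turns these maps into Gaussian features $\phi,\psi$ (Theorem 1).

### 2.4 FADE: Fast Attention via Deterministic Expanders

Fix $0<\varepsilon\le1/2$ and put $\xi=\varepsilon e^{-\beta}/12$. Take $\phi,\psi$ from Theorem 1 with $\delta=\xi e^{-\beta}$, padded with zeros so that $M\ge d$. Set $\Phi=g\phi$ and $\Psi=g\psi$. Then

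$$|\langle\Phi(x),\Psi(y)\rangle-e^{\langle x,y\rangle}|\le\xi,\qquad \|\Phi(x)\|,\|\Psi(y)\|\le\rho,\tag{1}$$

where $\rho\ge1$, and both $\rho$ and $M/d$ are at most $(e^\beta/\varepsilon)^{O(1)}$.

The full prefix-sum matrix would still have order $d^2$ entries. Algorithm 1 replaces it by two thin factors.

> **Algorithm 1: FADE (unidirectional).**
>
> Let $s=\lceil\rho^4/\xi^2\rceil$. Initialize $\mathbf B\in\mathbb R^{s\times M}$ and $\mathbf C\in\mathbb R^{s\times(d+1)}$ to zero. For $i=1,2,\dots$:
>
> 1. Write $\Psi(y_i)$ into the last row of $\mathbf B$, and $(\mathbf V_i,1)$ into the last row of $\mathbf C$.
> 2. Diagonalize $\mathbf B\mathbf B^\top=\mathbf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_s)\mathbf U^\top$, with $\lambda_1\ge\dots\ge\lambda_s$.
> 3. Let $\mathbf G=\mathrm{diag}\big(\sqrt{1-\lambda_s/\lambda_a}\big)_{a\le s}\mathbf U^\top$, using the entry $0$ when $\lambda_a=0$. Set $\mathbf B\leftarrow\mathbf G\mathbf B$ and $\mathbf C\leftarrow\mathbf G\mathbf C$.
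> 4. Compute $(\mathbf B\Phi(x_i))^\top\mathbf C$. Output its first $d$ entries divided by its last entry.
>
> For bidirectional attention, run steps 1–3 on all tokens before answering any query.

#### 2.4.1 Sparse prefix-sums

Algorithm 1 is sequential. A second variant keeps the additive state of FAVOR by giving each value coordinate its own small set of features.

Apply Proposition 1(b) to $\Phi/\rho$ and $\Psi/\rho$, with $\lambda=\ln(\rho^2/\xi)$. This gives vectors $a(x),b(y)\in[-1,1]^n$ and a scale $\gamma'=\gamma\rho^2$ such that

$$\Big|\frac{\gamma'}n\langle a(x),b(y)\rangle-e^{\langle x,y\rangle}\Big|\le2\xi.\tag{2}$$

Let $\mathbf J$ be the $n\times n$ matrix with all entries $1/n$. Let $\mathbf E$ be a sparse expander matrix (Fact 2 in the Appendix) with $\|\mathbf E-\mathbf J\|\le\xi\sqrt{d/n}/\gamma'$. For $c=1,\dots,d$, output

$$
\hat o_{ic}=\frac{\sum_{m}\mathbf E_{cm}\,a_m(x_i)\sum_{j}b_m(y_j)\mathbf V_{jc}}{\frac1n\sum_m a_m(x_i)\sum_{j}b_m(y_j)},\tag{3}
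$$

where $j$ runs over the positions visible from $i$. The inner sum in the numerator is stored only when $\mathbf E_{cm}\ne0$.

### 2.5 Time and space complexity analysis

For fixed $\beta$ and $\varepsilon$, the bounds compare as follows.

| | FAVOR [1] | FADE |
|---|---|---|
| Number of features | $O(d\log d)$ | $O(d)$ |
| Time per token | $O(d^2\log d)$ | $O(d)$ |
| Recurrent state | $O(d^2\log d)$ | $O(d)$ |
| Space for all prefix-sums | $O(Ld^2\log d)$ | $O(Ld)$, using (3) |
| Guarantee holds | with constant probability | always |

The time is optimal, since each output has $d$ entries. A causal algorithm with the guarantee of Theorem 2(a) and $\varepsilon<1/2$ also needs $d$ bits of state. Indeed, when $\mathbf Q=\mathbf K=0$ and $\mathbf V_2=0$, its second output determines $\mathbf V_1\in\{\pm1\}^d$.

## 3 Theoretical convergence analysis

**Theorem 1 (Deterministic uniform features).** *Let $d\ge1$, $\beta\ge0$, $0<\delta\le1/2$ and $\ell=2+\beta+\ln(1/\delta)$. There are explicit maps $\phi,\psi:\sqrt\beta\,\mathbb B^d\to\mathbb R^M$ such that*
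$$|\langle\phi(x),\psi(y)\rangle-\kappa(x,y)|\le\delta\qquad\text{for all }x,y\in\sqrt\beta\,\mathbb B^d.$$
*Both $M$ and the evaluation time are at most $d\,\delta^{-2}\exp(O(\ell^{5/6}))$. The feature vectors have norm at most $\exp(O(\ell^{5/6}))$.*

Entrywise error $\varepsilon\le1/2$ in $\mathbf A$ is obtained with $\delta=\varepsilon e^{-\beta}$. The cost is then $d\,(e^\beta/\varepsilon)^{2+o(1)}$, where the $o(1)$ tends to zero as $e^\beta/\varepsilon\to\infty$, uniformly in $d$.

**Theorem 2 (Attention in linear time and state).** *Let $0<\varepsilon\le1/2$, and suppose that all queries and keys have norm at most $R$, with $\beta=R^2/\sqrt d$. Both variants of FADE use $d\,(e^\beta/\varepsilon)^{O(1)}$ operations per token and that many real numbers of state. The following hold for every $L$, every such input and every position $i$, in the unidirectional and bidirectional cases.*

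*(a) Algorithm 1 outputs $\hat o_i=\sum_j\hat p_{ij}\mathbf V_j$, where the real weights $\hat p_{ij}$ do not depend on $\mathbf V$ and satisfy $\sum_j|\hat p_{ij}-p_{ij}|\le\varepsilon$. Hence $\|\hat o_i-o_i\|\le\varepsilon\max_j\|\mathbf V_j\|$ in every norm.*

*(b) The output (3) satisfies $d^{-1/2}\|\hat o_i-o_i\|_2\le\varepsilon\max_{j,c}|\mathbf V_{jc}|$.*

The linear dependence on $d$ extends to rotation-invariant kernels in the Generalized Attention framework of [1].

**Corollary 1.** *Fix $\beta>0$ and a continuous function $F$ on $\{(a,b,c):0\le a,b\le\beta,\ c^2\le ab\}$, independent of $d$. The kernel $F(\|x\|^2,\|y\|^2,\langle x,y\rangle)$ has explicit features with uniform error $\delta$ on $\sqrt\beta\,\mathbb B^d$, whose number and evaluation time are $O_{F,\beta,\delta}(d)$. If $F>0$, the guarantees of Theorem 2 hold for attention with this kernel, at cost $O_{F,\beta,\varepsilon}(d)$.*

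The first statement covers every continuous radial kernel with a fixed profile. It also covers the arc-cosine kernel underlying the ReLU features of [1].

**Theorem 3 (Lower bound).** *There is $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\lambda=\ln(1/\delta)$ and $d\ge e^{3\sqrt\lambda}$. If arbitrary maps $\phi,\psi:\mathbb B^d\to\mathbb R^M$ approximate $\kappa$ with uniform error $\delta$, then*
$$M\ge d\,\delta^{-2}\exp(-O(\sqrt\lambda\log\lambda)).$$

By restriction, the same bound holds on every larger ball.

## 4 Conclusion

For fixed accuracy and fixed $\beta$, a uniform attention guarantee needs no randomness and no superlinear dependence on $d$. The $O(Ld^2\log d)$ running time of FAVOR can be reduced to the input size $O(Ld)$, with a recurrent state of $O(d)$ numbers. We have not optimized the exponent of $e^\beta/\varepsilon$ in Theorem 2.

## 5 Broader impact

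These results are asymptotic, and we report no experiments. The constants are large. The features are signed, biased and discontinuous, and they differ between queries and keys, so we do not propose them for gradient training. As in [1, Theorem 1], the cost is exponential in $\beta$. One useful consequence of determinism is that the guarantees hold when bounded tokens are chosen adaptively, with full knowledge of the feature map.

# APPENDIX

## A Theoretical results

### A.1 Cited results and private seeds

**Fact 1 (Lossless expanders; [15, Theorem 7.3]).** There are constants $C_0$ and $0<c_0\le1$, with $1/c_0$ a power of two, such that the following holds. Let $n\le N$ be powers of two and $0<\eta\le1/2$. For some power of two
$$D\le\exp\big(C_0\log^3(\log(4N/n)/\eta)\big)$$
there is a map $\Gamma:[N]\times[D]\to[n]$ such that $|\Gamma(S\times[D])|\ge(1-\eta)D|S|$ whenever $|S|\le c_0\eta n/D$. Each value of $\Gamma$ is computable in time $\mathrm{poly}(\log N,\log(1/\eta))$.

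**Fact 2 (Ramanujan graphs; [16, 17]).** For every $n$ and $D\ge3$, a $D$-regular bipartite Ramanujan multigraph with $n$ vertices on each side can be constructed deterministically in time $\mathrm{poly}(n,D)$. In particular, for each integer $h\ge0$ there is an explicit doubly stochastic $n\times n$ matrix $\mathbf E_h$ with at most $4^{h+1}$ nonzero entries per row and $\|\mathbf E_h-\mathbf J\|\le2^{-h}$.

**Fact 3 (Perturbed identity matrices; [29]).** Suppose a real $N\times N$ matrix has unit diagonal and off-diagonal entries of magnitude at most $\theta$, where $N^{-1/2}\le\theta\le1/4$. Then its rank is $\Omega(\log N/(\theta^2\log(1/\theta)))$.

We call the second argument of $\Gamma$ the *seed*. Given $S$, a pair in $S\times[D]$ is *private* if no other pair in $S\times[D]$ has the same image.

**Lemma 1.** *Let $N,k,D,1/\eta$ be powers of two with $k\le N$, $\eta\le1/16$ and*
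$$D\ge\exp\big(C_0\log^3(\log(4N/k)/\eta)\big).$$
*Put $n=kD/(c_0\eta)$. There is an explicit map $\Gamma:[N]\times[D]\to[n]$ such that the following hold for every $S$ with $|S|\le k$.*

*(i) At most $2\eta D|S|$ pairs are not private.*

*(ii) In $O(D|S|)$ operations one can find sets $Y(i)\subseteq[D]$, for $i\in S$, such that $|Y(i)|\ge(1-4\eta)D$ and $\Gamma$ is injective on $\{(i,r):i\in S,\ r\in Y(i)\}$.*

*Proof.* If $n\ge ND$, take an injection. Otherwise apply Fact 1 with left size $ND$ and right size $n$. Since $ND/n\le N/k$, the resulting degree $D'$ is at most $D$. Sets of size up to $kD/D'$ expand. Give each $i\in[N]$ its own $D/D'$ left vertices, and use all their edges as its $D$ seeds. Then $|\Gamma(S\times[D])|\ge(1-\eta)D|S|$ for $|S|\le k$.

If $z$ pairs are not private, the image has size at most $D|S|-z/2$. This proves (i).

By (i), at least half the elements of $S$ have at least $(1-4\eta)D$ private seeds. Assign them these seeds, remove them, and repeat on the remaining set. An assigned pair cannot collide with a pair assigned in the same round or later, because it was private while both were present. With a reusable array of counters, each round takes time proportional to $D$ times the current set size. These sizes decrease geometrically. ∎

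### A.2 Flatness independent of the dimension

A *window* of width $w$ is a function $\chi:\mathbb Z\to[-1,1]$ supported on $[-w,w]$.

**Lemma 2.** *Let $N=2^\nu$ and let $w\ge2$ be an integer. There is a power of two $N_1$, with $N\le N_1=O(w^3N)$, such that every window $\chi$ of width $w$ gives an explicit map $F_\chi:\mathbb B^N\to\mathbb R^{N_1}$, computable in $w^{O(1)}N$ operations, with*
$$\|F_\chi(x)\|_2\le\|\chi\|_2,\qquad\|F_\chi(x)\|_\infty\le2^{O(w^3)}/\sqrt{N_1}.$$
*For two windows $\chi,\chi'$, put $c(h)=\sum_j\chi(j)\chi'(j+h)$. Then, for all $x,y\in\mathbb B^N$,*
$$|\langle F_\chi(x),F_{\chi'}(y)\rangle-\langle x,y\rangle|\le6\sum_{h\in\mathbb Z}2^{-|h|}|1-c(h)|+O(2^{-w}).$$

*Proof.* **Step 1: scales.** Put $k_l=N4^{-l}$ for all integers $l$, and $l^*=\lfloor\nu/2\rfloor$. Rank the coordinates of $x$ by decreasing magnitude, breaking ties by index. For $0\le l\le l^*$, let $x^{(l)}$ keep the coordinates with rank in $(k_{l+1},k_l]$. Repeated linear-time selection finds all these pieces in $O(N)$ operations.

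For real $t\in(0,N]$, let $x^*(t)$ be the magnitude of the coordinate of rank $\lceil t\rceil$. Put $\alpha_l=\sqrt{k_l}\,x^*(k_{l+1})$ for $0\le l\le l^*$, and $\alpha_l=0$ otherwise. Then $x^{(l)}$ has at most $k_l$ nonzero entries, each of magnitude at most $\alpha_l/\sqrt{k_l}$. Since $x^*$ is nonincreasing,
$$\sum_l\alpha_l^2\le\frac{16}3\sum_{l=0}^{l^*}\int_{k_{l+2}}^{k_{l+1}}x^*(t)^2\,dt\le6.$$
Define $y^{(l)}$ and $\alpha'_l$ from $y$ in the same way. Counting the smaller support gives
$$|\langle x^{(l)},y^{(l')}\rangle|\le2^{-|l-l'|}\alpha_l\alpha'_{l'}.$$

For $-w\le j\le l^*+w$, let
$$p_j=\sum_l\chi(j-l)x^{(l)},\qquad q_j=\sum_l\chi'(j-l)y^{(l)}.$$
Then $\sum_j\|p_j\|^2\le\|\chi\|_2^2$ and $\sum_j\langle p_j,q_j\rangle=\sum_{l,l'}c(l-l')\langle x^{(l)},y^{(l')}\rangle$. Applying Cauchy–Schwarz for each value of $l-l'$ gives

$$\Big|\sum_j\langle p_j,q_j\rangle-\langle x,y\rangle\Big|\le6\sum_h2^{-|h|}|1-c(h)|.\tag{4}$$

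Put $\bar\alpha_j=\max_{|l-j|\le w}\alpha_l$. We have

$$|\mathrm{supp}\,p_j|\le4^wk_j,\qquad\|p_j\|_\infty\le\frac{2^w\bar\alpha_j}{\sqrt{k_j}},\qquad\sum_j\bar\alpha_j^2\le6(2w+1).\tag{5}$$

The same bounds hold for $q_j$ with $\bar\alpha'_j$.

**Step 2: hashing the sparse scales.** Let $j_0=C_1w^3$ for a large integer constant $C_1$, and consider $j_0\le j\le l^*+w$. If this range is nonempty, then $l^*\ge w$, so $j\le\nu$. Apply Lemma 1 with
$$k=2\cdot4^wk_j,\qquad\eta=2^{-6w},\qquad D_j=c_02^{j-8w-1}.$$
Here $2\le k\le N$ and $\log(4N/k)\le2j$. The degree condition holds because $j-8w-O(1)$ exceeds any fixed multiple of $(\log(2j)+6w)^3$ for all $j\ge C_1w^3$, once $C_1$ is large. We obtain a map $\Gamma_j$ into $n_j=kD_j/(c_0\eta)=2^{\nu-j}$ cells.

Start with a zero array $a_j$ of length $n_j$. For each $i\in\mathrm{supp}\,p_j$ and each seed $r$, write $\sqrt{n_j/D_j}\,p_j(i)$ into cell $\Gamma_j(i,r)$, overwriting its contents. This takes $O(n_j)$ operations. Construct $b_j$ from $q_j$ in the same way.

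Write $\mathbb E$ for the average over cells. Each coordinate occupies at most $D_j$ cells. Together with (5), this gives

$$\mathbb E\,a_j^2\le\|p_j\|^2,\qquad\|a_j\|_\infty^2\le(2/c_0)\,2^{10w}\bar\alpha_j^2.\tag{6}$$

Let $S$ be the union of the supports of $p_j$ and $q_j$, so $|S|\le k$. The cell of a private pair $(i,r)$ contributes exactly $p_j(i)q_j(i)/D_j$ to $\mathbb E\,a_jb_j$. There are at most $2\eta D_jk$ other pairs, and they occupy at most $\eta D_jk$ cells. Therefore

$$|\mathbb E\,a_jb_j-\langle p_j,q_j\rangle|\le3\eta k\|p_j\|_\infty\|q_j\|_\infty\le6\cdot4^{-w}\bar\alpha_j\bar\alpha_j'.\tag{7}$$

By (5), these errors sum to $O(w4^{-w})$.

**Step 3: superposition.** Index the cells of $a_j$ by $\{0,1\}^{\nu-j}$. For $z\in\{0,1\}^\nu$, define
$$a(z)=\sum_{j=j_0}^{l^*+w}(-1)^{z_{\nu-j+1}}\,a_j(z_1,\dots,z_{\nu-j}),$$
and define $b$ likewise. An empty sum is zero. All $N$ values can be computed in $O(N)$ operations by descending the binary tree of prefixes.

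For uniform $z$, the summands are martingale differences. Hence
$$\mathbb E\,ab=\sum_j\mathbb E\,a_jb_j,\qquad\mathbb E\,a^2=\sum_j\mathbb E\,a_j^2.$$
By Azuma's inequality, (5) and (6), $a$ is subgaussian with variance proxy $O(w2^{10w})$. In particular $(\mathbb E\,a^4)^{1/2}=O(w2^{10w})$.

Let $\tilde a,\tilde b$ be $a,b$ clipped to $[-2^{12w},2^{12w}]$. Since $|a-\tilde a|\le2^{-12w}a^2$, we get $(\mathbb E(a-\tilde a)^2)^{1/2}=O(w4^{-w})$, and the same holds for $b$. Also $\mathbb E\,a^2,\mathbb E\,b^2\le2w+1$. Thus

$$|\mathbb E\,\tilde a\tilde b-\mathbb E\,ab|=O(w^{3/2}4^{-w}).\tag{8}$$

Let $F_\chi(x)$ be the concatenation of $p_{-w},\dots,p_{j_0-1}$ and $\tilde a/\sqrt N$, padded with zeros to a power of two. Here $p_j=0$ for $j>l^*+w$. The error bound follows from (4), (7) and (8). The $\ell_2$ bound follows from (6) and the orthogonality in Step 3. For $j<j_0$, (5) gives $\|p_j\|_\infty\le\sqrt6\,2^{w+j_0}/\sqrt N$, which proves the $\ell_\infty$ bound. The time bound follows from $\sum_jn_j\le N$. ∎

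### A.3 Proof of Proposition 1

We describe a round that takes the flatness from $T$ to about $\sqrt T$. It has a symmetric version and an exact version.

**Common setup.** Fix powers of two $T_0$ and $1/\eta\ge16$. Let $D$ be the least power of two with
$$D\ge\exp\big(C_0\log^3(\log(4T_0)/\eta)\big).$$
Let $N$ and $T\le\min(N,T_0)$ be powers of two. Take $\Gamma$ from Lemma 1 with $k=N/T$, so that it has $n=ND/(Tc_0\eta)$ cells.

For each seed $r$, the fibers of $\Gamma(\cdot,r)$ partition $[N]$. Cut each fiber into blocks of size $T$, padding its last block with zeros. The total length is at most $N+nT\le N':=2ND/(c_0\eta)$. Applying a normalized Hadamard transform to every block defines a linear isometry $U_r:\mathbb R^N\to\mathbb R^{N'}$. It does not depend on the input.

Given a $T$-flat vector $v$, split its coordinates into $T$ groups of size $k$, in order of decreasing magnitude. Apply Lemma 1(ii) to each group to obtain sets $Y_v(i)$.

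Let $I\subseteq\{i:r\in Y_v(i)\}$, and let $v_I$ be $v$ with the coordinates outside $I$ set to zero. Each block of $U_r$ contains at most one element of $I$ from each group. The largest magnitude in a group is at most the mean magnitude in the preceding group. So the $\ell_1$ norm of $v_I$ on any block is at most $\|v\|_\infty+\|v\|_1/k\le2T/\sqrt N$. It follows that

$$\|U_rv_I\|_\infty\le2\sqrt{T/N}.\tag{9}$$

**Symmetric round.** Map $v$ to $D^{-1/2}(U_rv_{I_r})_{r\in[D]}$, where $I_r=\{i:r\in Y_v(i)\}$. The images of $v$ and $v'$ have inner product
$$\sum_iv_iv'_i\,\frac{|Y_v(i)\cap Y_{v'}(i)|}D.$$
This is within $8\eta$ of $\langle v,v'\rangle$.

**Exact round.** Suppose two players hold sets $Y,Y'\subseteq[D]$ of size greater than $D/2$. They can find a common element by maintaining a dyadic interval $Z$ with $|Y\cap Z|+|Y'\cap Z|>|Z|$. The first player sends her count in the left half of $Z$. The second player selects the left half if it satisfies the inequality, and the right half otherwise.

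There are at most $(2D+2)^{\log D}$ transcripts. Each transcript $\tau$ ends at a seed $r(\tau)$. Let $\mathcal A_\tau$ consist of the sets that contain $r(\tau)$ and are consistent with the first player's messages in $\tau$. Define $\mathcal B_\tau$ in the same way for the second player. Every pair $Y,Y'$ as above lies in exactly one product $\mathcal A_\tau\times\mathcal B_\tau$. Add empty classes so that the number of classes is a power of two $P=\exp(O(\log^2D))$.

Map $v$ to $P^{-1/2}(U_{r(\tau)}v_{I_\tau})_\tau$, where $I_\tau=\{i:Y_v(i)\in\mathcal A_\tau\}$. Map $v'$ in the same way, using $\mathcal B_\tau$. All the sets $Y_v(i),Y_{v'}(i)$ have size at least $3D/4$. So each coordinate is counted exactly once, and the images have inner product exactly $\langle v,v'\rangle/P$.

**Iteration.** In both versions the output has norm at most one. By (9), it is $2\sqrt{TN'/N}$-flat. After rounding up to a power of two, this is at most $W\sqrt T$, where $W=4\sqrt{2D/(c_0\eta)}$. A round multiplies the dimension by $O(D^2/\eta)$ in the symmetric version and by $O(PD/\eta)$ in the exact version.

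Grouping and Hadamard transforms cost $O(\log(4T_0))\le O(D)$ operations per coordinate. Testing consistency with a transcript costs $D^{O(1)}$. So the cost of a round is at most $D^{O(1)}$ times its output dimension.

Given $T_0$-flat inputs, start with $T=\min(T_0,N)$. This is valid because every vector in $\mathbb B^N$ is $N$-flat. While $T>W^4$, a round replaces $T$ by at most $T^{3/4}$. After $O(\log\log(4T_0))$ rounds the vectors are therefore $W^4$-flat. The number of rounds does not depend on the input.

**Part (a).** Pad $x$ to a power-of-two dimension. Apply Lemma 2 with $w=\lceil C/\varepsilon\rceil$ and $\chi=\chi'=w^{-1/2}\mathbf 1_{[1,w]}$. Then $\|\chi\|_2=1$ and $|1-c(h)|\le|h|/w$, so the error is at most $\varepsilon/2$ for large $C$. The output is $T_0$-flat with $\log T_0=O(\varepsilon^{-3})$.

Now run $O(\log(1/\varepsilon))$ symmetric rounds, with $\eta=\Theta(\varepsilon^2)$ small enough that their total error is at most $\varepsilon/2$. Since $\log D=O(\log^3(1/\varepsilon))$, the flatness and the overheads in dimension and time are all at most $\exp(O(\log^4(1/\varepsilon)))$.

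**Part (b).** Apply Lemma 2 with $w=\lceil C\lambda\rceil$, $\chi=\mathbf 1_{\{0\}}$ and $\chi'=\mathbf 1_{[-w,w]}$. Then $c(h)=1$ for $|h|\le w$ and $c(h)=0$ otherwise. So the error is $O(2^{-w})\le e^{-\lambda}$. Divide $F_{\chi'}$ by $\sqrt{2w+1}$. Both outputs are now $T_0$-flat with $\log T_0=O(\lambda^3)$.

Run $q=O(\log\lambda)$ exact rounds with $\eta=1/16$. Here $\log D=O(\log^3\lambda)$ and $\log P=O(\log^6\lambda)$. If the final dimension is $n$, multiply both outputs by $\sqrt n/W^4$ to obtain $a(x),b(y)\in[-1,1]^n$. The claim holds with $\gamma=\sqrt{2w+1}\,P^qW^8$. This scale and the overheads are at most $\exp(O(\log^7\lambda))$. ∎

### A.4 Proof of Proposition 2

We first build coarse approximations to all powers.

**Lemma 3.** *Let $k\ge2$ and $0<\varepsilon_1\le1/2$. There are explicit maps $u_1,\dots,u_k$ from $\mathbb B^d$ to a unit ball such that $u_1$ preserves inner products exactly and*
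$$|\langle u_j(x),u_j(y)\rangle-\langle x,y\rangle^j|\le\varepsilon_1\qquad(1\le j\le k).$$
*Their dimension and total evaluation time are at most $d\exp(O(\log k\cdot\log^4(k/\varepsilon_1)))$.*

*Proof.* Put $\varepsilon=\varepsilon_1/(4k)$. Let $u,v$ be maps into unit balls, padded to a common dimension. Flatten both by Proposition 1(a), obtaining $\Lambda$-flat maps $\bar u,\bar v$ into $\mathbb R^n$. By Fact 2, choose $\mathbf E$ with $\|\mathbf E-\mathbf J\|\le\varepsilon/\Lambda^2$ and $O(\Lambda^4/\varepsilon^2)$ nonzero entries per row. For each nonzero entry, define
$$(u\star v)(x)_{ss'}=\sqrt{\frac{n\mathbf E_{ss'}}{1+\varepsilon}}\;\bar u_s(x)\,\bar v_{s'}(x).$$

Put $z_s=\bar u_s(x)\bar u_s(y)$ and $z'_s=\bar v_s(x)\bar v_s(y)$. Flatness gives $\|z\|,\|z'\|\le\Lambda/\sqrt n$. Hence $nz^\top\mathbf Ez'$ is within $\varepsilon$ of
$$nz^\top\mathbf Jz'=\langle\bar u(x),\bar u(y)\rangle\langle\bar v(x),\bar v(y)\rangle.$$
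Taking $x=y$ shows that $u\star v$ maps into the unit ball. In general, its inner products are within $4\varepsilon$ of $\langle u(x),u(y)\rangle\langle v(x),v(y)\rangle$. Flattening contributes $2\varepsilon$, the expander contributes $\varepsilon$, and division by $1+\varepsilon$ contributes $\varepsilon$.

Set $u_1(x)=x$ and $u_j=u_{\lfloor j/2\rfloor}\star u_{\lceil j/2\rceil}$. By induction, the error of $u_j$ is at most $4(j-1)\varepsilon$. There are $\lceil\log k\rceil$ levels, and each multiplies the dimension by at most $\exp(O(\log^4(1/\varepsilon)))$. The time bound follows in the same way. ∎

The next lemma multiplies a few bounded representations to high accuracy.

**Lemma 4.** *For $i=1,\dots,\mu$, let $\kappa_i(x,y)=\frac1n\langle a_i(x),b_i(y)\rangle$, where $a_i,b_i$ take values in $[-1,1]^n$. For every integer $H\ge1$, the product $\prod_i\kappa_i$ has explicit features with uniform error at most $2(6H)^\mu2^{-H}$. Their number is at most $n(10H)^\mu4^H$, and their squared norms are at most $(4H)^\mu$. Each feature takes $O(\mu)$ operations once the $a_i(x)$ or $b_i(y)$ are known.*

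*Proof.* Let $\mathbf Z_i$ be diagonal with entries $a_{i,s}(x)b_{i,s}(y)$, so that $\|\mathbf Z_i\|\le1$. With $\mathbf e=\mathbf 1/\sqrt n$,
$$\prod_i\kappa_i=\mathbf e^\top\mathbf Z_1\mathbf J\,\mathbf Z_2\mathbf J\cdots\mathbf Z_\mu\mathbf J\,\mathbf e.$$
Put $\Delta_0=\mathbf E_0$ and $\Delta_h=\mathbf E_h-\mathbf E_{h-1}$ for $h\ge1$. Then $\mathbf J=\sum_{h\ge0}\Delta_h$ and $\|\Delta_h\|\le3\cdot2^{-h}$. Each row of $\Delta_h$ has at most $5\cdot4^h$ nonzero entries, and their absolute values sum to at most $2$.

Expand every $\mathbf J$, and keep the terms $\mathbf e^\top\mathbf Z_1\Delta_{h_1}\cdots\mathbf Z_\mu\Delta_{h_\mu}\mathbf e$ with $|h|:=\sum_ih_i\le H$. Since $1-2^{-1/H}\ge1/(2H)$, the discarded terms total at most
$$3^\mu\sum_{|h|>H}2^{-|h|}\le3^\mu2^{-(H-1)}\sum_{h}2^{-|h|/H}\le2(6H)^\mu2^{-H}.$$

At most $(2H)^\mu$ terms remain. Each is a sum over at most $n5^\mu4^H$ paths. A path contributes
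$$\omega\prod_ia_{i,s_i}(x)\prod_ib_{i,s_i}(y),$$
where the weight $\omega$ does not depend on $x$ or $y$. Use one feature per path, placing $\sqrt{|\omega|}$ on each side and the sign of $\omega$ on one side. The absolute weights sum to at most $(2H)^\mu2^\mu$, which bounds the squared norms. ∎

*Proof of Proposition 2.* The cases $k=0,1$ are immediate, so let $k\ge2$. Write $t=\langle x,y\rangle$ and set
$$\varepsilon_0=\frac{e^{-\ell^{1/5}}}{4k},\qquad m=\lceil4\ell^{4/5}\rceil.$$
Apply Lemma 3 with $\varepsilon_1=\varepsilon_0/2$. Pad the maps to a common dimension and apply Proposition 1(b) with $\lambda=4\ell$. Note that $e^{-4\ell}\le\varepsilon_0/2$. We obtain kernels $X_j=\frac\gamma n\langle a_j(x),b_j(y)\rangle$, with $a_j(x),b_j(y)\in[-1,1]^n$, such that
$$|X_j-t^j|\le\varepsilon_0\quad(1\le j\le k),\qquad|X_1-t|\le e^{-4\ell}.$$
Here $\gamma\le\exp(O(\log^7\ell))$. Both $n$ and the evaluation time are at most $d\exp(O(\ell^{4/5}\log\ell))$.

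**Error reduction.** Put $X_0=1$ and introduce a formal variable $z$. Let
$$X(z)=\sum_{j=0}^kX_jz^j,\qquad \mathcal R(z)=\sum_{j=1}^k(X_1X_{j-1}-X_j)z^j.$$
Modulo $z^{k+1}$, we have $(1-X_1z)X(z)=1-\mathcal R(z)$. Consequently

$$Y:=[z^k]\;X(z)\sum_{i=0}^{m-1}\mathcal R(z)^i=X_1^k-[z^k]\frac{\mathcal R(z)^m}{1-X_1z}.\tag{10}$$

Each coefficient of $\mathcal R$ has magnitude at most $4\varepsilon_0$, so their absolute values sum to at most $e^{-\ell^{1/5}}$. Also $|X_1|\le1+1/k$, so $|X_1|^j\le3$ for $j\le k$. Therefore
$$|Y-t^k|\le3e^{-m\ell^{1/5}}+3ke^{-4\ell}\le(3+9\ell)e^{-4\ell}\le\delta/2.$$

**Features for $Y$.** Expanding its definition in (10) writes $Y$ as a signed sum of at most $(k+1)\sum_{i<m}(2k)^i\le(4k)^m$ products. Each product has at most $\mu=2m$ factors among $X_1,\dots,X_k$. Extract their scales $\gamma$, and add factors with $a=b=\mathbf 1$ until there are exactly $\mu$ factors.

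Apply Lemma 4 to each product. Restore its sign and scale, splitting the scale evenly between the two sides, and concatenate the features. Put $G=(4k)^m\gamma^{\mu}\le\exp(O(\ell^{4/5}\log^7\ell))$. The additional error is at most $2G(6H)^\mu2^{-H}$. This is at most $\delta/2$ for
$$H=\lceil\log(1/\delta)+C\ell^{4/5}\log^7\ell\rceil$$
with $C$ large.

The number of features is at most
$$(4k)^mn(10H)^\mu4^H\le d\,\delta^{-2}\exp(O(\ell^{4/5}\log^7\ell)),$$
and the evaluation time satisfies a bound of the same form. The squared norms are at most $G(4H)^\mu$. Finally, $\ell^{4/5}\log^7\ell=O(\ell^{5/6})$. ∎

### A.5 Proof of Theorem 1

Put $\hat x=x/\|x\|$, with $\hat0=0$, and $g_j(x)=e^{-\|x\|^2/2}\|x\|^j/\sqrt{j!}$. Then $\sum_jg_j(x)^2=1$ and
$$\kappa(x,y)=\sum_{j\ge0}g_j(x)g_j(y)\langle\hat x,\hat y\rangle^j.$$

Let $k=\lfloor3\ell\rfloor$ and $\zeta=\|x\|\|y\|\le\beta$. The terms with $j>k$ have total magnitude at most
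$$\sum_{j>k}\frac{e^{-\zeta}\zeta^j}{j!}\le e^{-k}e^{(e-1)\zeta}\le e^{2\beta-k}\le\delta/2.$$

For $j\le k$, take $\phi_j,\psi_j$ from Proposition 2 with error $\delta/2\ge e^{-\ell}$. Set
$$\phi(x)=\big(g_j(x)\phi_j(\hat x)\big)_{j\le k},\qquad\psi(y)=\big(g_j(y)\psi_j(\hat y)\big)_{j\le k}.$$
Since $\sum_jg_j(x)g_j(y)\le1$, the total error is at most $\delta$. The bounds on dimension, time and norm follow from Proposition 2. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Fix a query $x$. Let $N$ be the number of visible keys, and let $\mathbf a\in\mathbb R^N$ be the corresponding row of $\mathbf A$. Its sum $Z$ is at least $Ne^{-\beta}$. With $\tau=\varepsilon/4$, this gives

$$3N\xi\le\tau Z,\qquad\frac{2\tau}{1-\tau}\le\varepsilon.\tag{11}$$

**Part (a).** Let $\mathbf F$ have rows $\Psi(y_1),\dots,\Psi(y_N)$. We claim that, after $N$ updates,
$$\mathbf B=\mathbf S\mathbf F,\qquad\mathbf C=\mathbf S[\mathbf V_{\le N}\ \ \mathbf 1],$$
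where $\mathbf S$ depends only on the keys, has zero last row, and satisfies $\|\mathbf S\|\le1$. Step 1 appends the last standard basis vector to $\mathbf S$ as a new column. This keeps the norm at most one, because the last row was zero. Step 3 multiplies by a contraction $\mathbf G$ whose last row is zero. The claim follows by induction.

Step 3 subtracts $\lambda_s$ times an orthogonal projection from $\mathbf B^\top\mathbf B$. If $\lambda_s>0$, this projection has rank $s$. Summing over all updates and comparing traces gives the Frequent Directions bound
$$0\preceq\mathbf F^\top\mathbf F-\mathbf B^\top\mathbf B\preceq\frac{\|\mathbf F\|_F^2}s\,\mathbf I\preceq\frac{N\rho^2}s\,\mathbf I.$$

Let $\mathbf w=\mathbf F\Phi(x)$. Step 4 uses the unnormalized weights $\tilde{\mathbf w}=\mathbf S^\top\mathbf S\mathbf w$. Since $0\preceq\mathbf I-\mathbf S^\top\mathbf S\preceq\mathbf I$,
$$\|\mathbf w-\tilde{\mathbf w}\|_2^2\le\mathbf w^\top(\mathbf I-\mathbf S^\top\mathbf S)\mathbf w=\Phi(x)^\top(\mathbf F^\top\mathbf F-\mathbf B^\top\mathbf B)\Phi(x)\le\frac{N\rho^4}s\le N\xi^2.$$
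By Cauchy–Schwarz, (1) and (11), we get $\|\tilde{\mathbf w}-\mathbf a\|_1\le2N\xi\le\tau Z$. The sum $\tilde Z$ of the entries of $\tilde{\mathbf w}$ is therefore at least $(1-\tau)Z>0$, and
$$\Big\|\frac{\tilde{\mathbf w}}{\tilde Z}-\frac{\mathbf a}Z\Big\|_1\le\frac{\|\tilde{\mathbf w}-\mathbf a\|_1+|Z-\tilde Z|}{\tilde Z}\le\frac{2\tau}{1-\tau}\le\varepsilon.$$

Besides feature evaluation, each token costs $s^{O(1)}(M+d)$ operations. The state has $s(M+d+1)$ entries.

**Part (b).** By scaling, assume $\max_{j,c}|\mathbf V_{jc}|\le1$. For a key $y$, let $z_m=a_m(x)b_m(y)$, so that $\|z\|_2\le\sqrt n$. The choice of $\mathbf E$ gives
$$d^{-1/2}\gamma'\|(\mathbf E-\mathbf J)z\|_2\le\xi.$$
By (2), the numbers $\gamma'(\mathbf Ez)_c-e^{\langle x,y\rangle}$, for $c\le d$, have root mean square at most $3\xi$.

Multiply the numerator and denominator of (3) by $\gamma'$. By the triangle inequality over the keys, the numerator vector differs from $Zo_i$ by at most $3N\xi\le\tau Z$ in root mean square. The denominator differs from $Z$ by at most $2N\xi\le\tau Z$. Since every entry of $o_i$ has magnitude at most one, the output error in root mean square is at most $2\tau/(1-\tau)\le\varepsilon$.

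By Fact 2, $\mathbf E$ can be chosen with $O(\gamma'^2n/(d\xi^2))\le(e^\beta/\varepsilon)^{O(1)}$ nonzero entries per row. This gives the bounds on time and state. ∎

**Corollary 1.** Approximate $F$ to within $\delta/2$ by a polynomial in three variables, which does not depend on $d$. Each monomial has the form $\|x\|^{2i}\|y\|^{2j}\langle x,y\rangle^k$. Apply Proposition 2 to $x/\sqrt\beta$ and $y/\sqrt\beta$ with sufficiently small error and sufficiently large $\ell$, and absorb the remaining factors into the two feature maps. The resulting features have dimension and evaluation time $O_{F,\beta,\delta}(d)$, and norm $O_{F,\beta,\delta}(1)$. The proof of Theorem 2 uses only such features and a positive lower bound on the kernel. If $F>0$, replace $e^{-\beta}$ by $\min F$ in the definition of $\xi$. ∎

### A.7 Proof of Theorem 3

Let $h=\lceil\sqrt\lambda\rceil$, $d'=\lfloor d/h\rfloor$ and $\eta=\delta^{1/h}\ge e^{-\sqrt\lambda}$. By Hoeffding's inequality and a union bound, there is a set $\mathcal U$ of $N=\lfloor e^{\eta^2d'/4}\rfloor$ normalized sign vectors in $\mathbb R^{d'}$ whose pairwise inner products have magnitude at most $\eta$. For small $\delta_0$, the assumption on $d$ gives
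$$\ln N\ge\frac{d\,e^{-2\sqrt\lambda}}{16h}\ge2\lambda.$$

For $u\in\mathcal U$ and $\sigma\in\{\pm1\}^h$, let $x(u,\sigma)=h^{-1/2}(\sigma_1u,\dots,\sigma_hu)$, padded with zeros. This is a unit vector in $\mathbb R^d$. Averaging over uniform $\sigma$, define
$$\mathbf Z_{uu'}=\Big\langle\mathbb E_\sigma\Big[\phi(x(u,\sigma))\prod_{i=1}^h\sigma_i\Big],\ \psi(x(u',\mathbf 1))\Big\rangle.$$
The matrix $\mathbf Z$ has rank at most $M$. Since
$$\kappa(x(u,\sigma),x(u',\mathbf 1))=e^{-1}\prod_{i=1}^he^{\sigma_i\langle u,u'\rangle/h},$$
the entry $\mathbf Z_{uu'}$ is within $\delta$ of $e^{-1}\sinh^h(\langle u,u'\rangle/h)$.

For small $\delta_0$, the diagonal entries are at least $e^{-1}h^{-h}-\delta\ge h^{-h}/4$. Since $\sinh(\eta/h)\le\eta$, the other entries have magnitude at most $2\delta$. Divide each row by its diagonal entry. The off-diagonal entries then have magnitude at most $\theta=8\delta h^h$, and $N^{-1/2}\le\delta\le\theta\le1/4$. Fact 3 gives
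$$M=\Omega\Big(\frac{\ln N}{\theta^2\lambda}\Big)\ge d\,\delta^{-2}\exp(-O(\sqrt\lambda\log\lambda)).\qquad∎$$
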